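# Learning to Revise Forecasts: Irreversibility Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to learn forecasts that can be revised, at a cost, while a video propagates through social media. Each of $K$ videos is followed for $N$ ages. Decisions do not affect the propagation, rewards are revealed in hindsight, and they are bounded by known per-age weights summing to at most one. At each age, the optimal value function lies in a known class of log-cardinality $D$. To every revision cost on a finite set of decisions that satisfies the triangle inequality, we attach an *irreversibility index* $B$. We prove that for every such cost the minimax regret, in the worst case over weights and classes, is $\min\{K,\sqrt{(1+B)DK}\}$ up to a factor $O(\log^2N)$. Symmetric costs have $B\le2$. With them, learning an arbitrarily long sequence of revisions is no harder than learning one decision, up to logarithmic factors in $N$. A forecast that can only be raised through $m\le N$ levels has $B=\Theta(m)$. The upper bound is attained by an explicit algorithm, which is not computationally efficient.

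## I. Introduction

A popularity forecast is valuable because of the commitments that follow it: an advertisement is bought, bandwidth is reserved, or a video is cached. These commitments are made while evidence is still arriving. Most can be changed later, but at a price, and some changes are much harder to undo than others.

Xu, van der Schaar, Liu and Li [1] formulated timely popularity forecasting as a multi-stage online learning problem. At each age of a video, their learner either waits or issues a final forecast. Forecasts do not influence propagation, so every decision can be scored in hindsight. Their regret theorem treats one age, with the policies at the other ages held fixed. They also remark that the framework should extend to forecasts that are later revised, but they give no bound for this extension.

The obstacle is the size of the policy. Suppose the value function at each age takes $D$ nats to describe. A complete policy then takes $ND$ nats, and treating policies as experts gives regret $O(\sqrt{NDK})$. Every revision changes the starting point of all later ones, so the factor $N$ looks hard to avoid. We determine when it is necessary. Within the model of Section III, our contributions are as follows.

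- **An index.** We define a number $B$ from the revision costs alone. It measures how much round-trip cost a sequence of revisions can accumulate relative to the cost it pays.
- **An upper bound.** The Price-Forecast algorithm has regret $O(\sqrt{(1+B)DK}\,\log^{3/2}N)$ when the classes contain the optimal value functions. It also tolerates a specified approximation error. No Markov, independence or mixing assumption is made within a video. The number of possible decisions enters only through $B$ and $D$.
- **A lower bound for every cost.** For each revision cost there are weights and classes on which every learner has regret $\Omega(\min\{K,\sqrt{(1+B/\log N)DK}\})$. Thus $B$ characterizes each cost structure separately.

Section II reviews earlier work and Section III gives the model. Section IV introduces the index. Section V presents the algorithm and both bounds, Section VI applies them, and Section VII concludes. The main proofs are in the Appendix.

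## II. Related Works

### A. Timely and Revisable Prediction

Achenchabe et al. [2] introduced early classification with costly changes of decision and evaluated algorithms for it experimentally. A single irrevocable forecast is an optimal stopping problem. Regression methods for stopping have error bounds that grow with the number of dates [3]. For stopping with independent values, Jin et al. [4] obtained a sample complexity independent of that number. We allow dependent contexts and any number of decisions.

### B. Exogenous Information and Switching Costs

Our model is a decision process with exogenous inputs. Sinclair et al. [5] give guarantees for such processes in terms of the log-cardinality of the policy class, which can be $ND$ here. Wan et al. [6] obtain minimax rates for i.i.d. inputs. Horizon-free rates are also known for tabular reinforcement learning [7]. To our knowledge, no earlier result determines how the regret depends on the revision costs.

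The decision problem within one video is a task system in the sense of Borodin, Linial and Saks [8]. Their cycle offset ratio compares the cost of a cycle with that of its reversal, and it is the closest precursor of our index. They used it for competitive analysis against a clairvoyant schedule. Work on online learning with switching costs, such as [9], usually competes with a fixed action. Our benchmark is the optimal adaptive policy.

We borrow several tools:

- the Prod update [10];
- forecasts chosen by a fixed point, as in defensive forecasting [11];
- chaining of experts [12] and dyadic time windows [13];
- the telescoping identity behind information relaxations [14] and reward shaping [15].

The new ingredients are the path experts of Section V-B, their analysis, and the lower-bound construction.

## III. System Model

### A. Contexts and Modes

Videos $k=1,\dots,K$ arrive in sequence and are drawn independently from an unknown law. Each is followed for ages $n=1,\dots,N$, where $N\ge2$. At age $n$ the learner observes a context $x_n$, which includes all earlier contexts of that video. It then selects a *mode* $a_n$ from a finite set $\mathcal A$, with $|\mathcal A|\ge2$. A mode can be a forecast, the decision to wait, or an allocation of resources. Modes do not affect contexts.

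### B. Reward and Revision Cost

Holding mode $a$ at age $n$ earns $r_n(a)\in[0,\Delta_n]$. The weights $\Delta_n$ are known and satisfy $\sum_n\Delta_n\le1$. Rewards may depend on the future, for example on the final popularity. All vectors $r_1,\dots,r_N$ are revealed after age $N$, before the next video arrives.

The first mode is chosen freely. Changing from $a$ to $b$ costs a known amount $c(a,b)\in[0,1]$. We assume $c(a,a)=0$ and the triangle inequality, but not symmetry. The reward of a video is

$$J=\sum_{n=1}^N r_n(a_n)-\sum_{n=2}^N c(a_{n-1},a_n).$$

*Remark.* Larger costs and forbidden moves are covered by replacing $c$ with $\min\{c,1\}$. This changes no optimal value. A learner about to make a move whose cost was truncated can instead keep its mode for the rest of the video, saving $1$ and forfeiting at most $1$.

### C. Optimal Policy

Put $Q_{N+1}=V_{N+1}=0$ and define

$$Q_n(a)=\mathbb E[r_n(a)+V_{n+1}(a)\mid x_n],\qquad V_n(a)=\max_b\{Q_n(b)-c(a,b)\}.$$

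An oracle that knows the law earns $V^*=\mathbb E\max_aQ_1(a)$ per video.

## IV. What Makes a Revision Hard to Learn?

Call $\phi\in\mathbb R^{\mathcal A}$ a *price* if $\phi(b)-\phi(a)\le c(a,b)$ for all $a,b$. Given prices $\phi_n$, define the *slack* and the *round-trip cost*

$$G_n(a,b)=c(a,b)+\phi_n(a)-\phi_n(b),\qquad w(a,b)=c(a,b)+c(b,a).$$

Then $0\le G_n(a,b)\le w(a,b)\le2$, and $w$ satisfies the triangle inequality. If $\phi_1=\phi_{N+1}=0$, telescoping gives

$$J=\sum_{n=1}^N(r_n+\phi_{n+1}-\phi_n)(a_n)-\sum_{n=2}^NG_n(a_{n-1},a_n).\tag{1}$$

The slack of a revision can vary over a range of length $w(a,b)$. A revision that is cheap to make but expensive to undo can therefore expose the learner to large fluctuations. For a path $\pi=(b_0,\dots,b_q)$, in which repetitions are allowed, let $c(\pi)$ and $w(\pi)$ be the sums of $c$ and $w$ over its edges.

**Definition.** The *irreversibility index* is

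$$B=\max_{\pi\text{ with at most }N\text{ edges}}\ \frac{w(\pi)}{1+c(\pi)}.$$

**Lemma 1.** $B\le\min\{|\mathcal A|,2N\}$. If $c$ is symmetric, then $B\le2$.

*Proof.* The bound $2N$ follows from $w\le2$, and the last claim from $w=2c$. For the remaining bound, decompose $\pi$ into simple cycles and one simple path. On a cycle, each edge has round-trip cost at most the cost of the cycle. On the simple path there are fewer than $|\mathcal A|$ edges, and each satisfies $w\le1+c$. Hence $w(\pi)\le|\mathcal A|(1+c(\pi))$. ∎

## V. Learning the Revision Policy with Incomplete Information

### A. Learning Regret

The regret is $R(K)=KV^*-\mathbb E\sum_{k=1}^KJ^k$, where $J^k$ is the learner's reward on video $k$.

**Assumption.** The learner knows $D\ge1$, $\epsilon\ge0$, and finite classes $\mathcal F_n$ with $\ln|\mathcal F_n|\le D$. For each $n$, some $f_n\in\mathcal F_n$ satisfies, almost surely and for all $a,b$,

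$$\big|f_n(x_n,a)-f_n(x_n,b)-Q_n(a)+Q_n(b)\big|\le\epsilon\,(w(a,b)+\Delta_n).\tag{2}$$

If $Q_n\in\mathcal F_n$ for all $n$, the Assumption holds with $\epsilon=0$. The classes at different ages may be unrelated.

### B. The Price-Forecast Algorithm

The algorithm attaches a pool of experts to each age. An expert bets on a revision over a window of ages. It consults only $O(\log N)$ value functions, whereas a complete policy consults $N$. Prices are chosen to reconcile the bets, and the total bet is converted into a randomized decision.

**Windows.** Let $H=\lceil\log_2(8N)\rceil\ge4$. The following is a variant of alphabetic coding [16].

**Lemma 2.** There is an ordered binary tree with leaves $1,\dots,N$ and depth at most $H$, in which each internal node has two children and every node $v$ satisfies

$$\Delta_v:=\sum_{n\in v}\Delta_n\ \le\ L_v:=8\cdot2^{-\operatorname{depth}(v)}.$$

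*Proof.* Round $\max\{\Delta_n,1/N\}$ up to a power of two. The resulting lengths sum to less than $4$. Place intervals of these lengths from left to right, starting each at the first available multiple of its length. They are disjoint dyadic subintervals of $[0,8)$. Take the tree of dyadic subintervals that contain at least one of them, and suppress nodes with one child. Suppression only decreases depths. ∎

Write $|v|$ for the number of ages in $v$, $n_v$ for its first age, and $n_v^+$ for the age after its last. Each age $n\ge2$ is the first age of exactly one right child, called the *window* $v(n)$. The window of age $1$ is the root. Summing over depths gives

$$\sum_{n\ge2}L_{v(n)}\le4H.\tag{3}$$

The *chain* of $n$ consists of the ages whose windows contain $n$. It has at most $H+1$ elements. For $n\ge2$, the element preceding $n$ in its chain is the first age of the parent of $v(n)$.

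**Parameters.** Set

$$\kappa=\sqrt{\frac{HD}{(1+B)K}},\qquad\gamma=\kappa+2\epsilon,\qquad\theta=HB\gamma.$$

If $\kappa>1$ or $\theta>1$, the algorithm simply keeps one mode throughout. Otherwise put

$$\sigma_v=\kappa/L_v,\qquad y_v=(H-\operatorname{depth}(v))\,\gamma,\qquad\eta_n=\sigma_{v(n)}/16.$$

**Path experts.** For a path $\pi=(b_0,\dots,b_q)$, let $u_t$ be the round-trip cost of its first $t$ edges. For $g\in[0,1]$ define

$$C_n(\pi;g,\sigma)=\sum_{t=1}^q(g-\sigma u_t)_+\,G_n(b_{t-1},b_t)-c(\pi).$$

An expert at age $n$ is a tuple $(f_m)$, with one $f_m\in\mathcal F_m$ for each $m$ in the chain of $n$. It runs the following randomized procedure along the chain, carrying a state $(a,g)$. Here $\mathbf 1_a$ denotes the unit mass at $a$.

At age $1$, it takes $a\in\arg\max_b f_1(x_1,b)$ and $g=1-\theta$. Its *stake* is $\mathbf 1_a$.

At a later age $m$, let $v=v(m)$ and let $v'$ be the left sibling of $v$. The expert draws a path $\pi$ from $b_0=a$ with $q=|v'|$ edges. The probability of $\pi$ is proportional to $\exp(S(\pi)/\tau)$, where

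$$S(\pi)=f_m(x_m,b_q)+C_m(\pi;g,\sigma_v)+(y_v+\epsilon)\,w(\pi),\qquad\tau=\frac{\kappa L_v}{N\ln|\mathcal A|}.$$

There are at most $|\mathcal A|^N$ paths, so the expected score is within $\kappa L_v$ of the maximum. The stake is

$$\mu=\sum_{t=1}^qg_t\,(\mathbf 1_{b_t}-\mathbf 1_{b_{t-1}}),\qquad g_t=\big(g-\tfrac34\sigma_vu_t\big)_+,\tag{4}$$

and the new state is $(b_q,g_q)$. In words, the expert moves mass along the path and leaves some behind in proportion to the round-trip cost.

The expert *reports* its stake at age $n$, averaged exactly over all draws along the chain. This report is continuous in $\phi_n$.

**Prices and decisions.** For $\nu\in\mathbb R^{\mathcal A}$ with total mass zero, let $\|\nu\|=\max_\phi\langle\phi,\nu\rangle$, where the maximum is over prices. This functional is nonnegative and subadditive, but not necessarily symmetric. By Kantorovich duality, if $\nu,\nu'\ge0$ have equal mass, then $\|\nu'-\nu\|$ is the least cost of transporting $\nu$ to $\nu'$.

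> **Algorithm 1: Price-Forecast**
>
> Give every expert weight $1$. For each video, set $\phi_1=\phi_{N+1}=0$ and perform steps 1–4 at ages $n=1,\dots,N$.
>
> 1. Observe $x_n$. Let $\bar\mu_n$ be the weighted average report of the age-$n$ experts, and let $Z_n=\sum_{m\in\operatorname{chain}(n)}\bar\mu_m$. This is a signed measure of mass one, and it depends on $\phi_n$.
> 2. If $n\ge2$, choose a price $\phi_n$ such that $\langle\phi_n,Z_n-Z_{n-1}\rangle=\|Z_n-Z_{n-1}\|$.
> 3. Put $z_1=Z_1$. If $n\ge2$, optimally transport $z_{n-1}+Z_n^-$ to $Z_n^+$, where $Z_n^\pm$ are the positive and negative parts. Split each source proportionally, and let $z_n$ be the image of $z_{n-1}$.
> 4. Draw $a_1$ from $z_1$. If $n\ge2$, draw $a_n$ given $a_{n-1}$ from an optimal coupling of $z_{n-1}$ and $z_n$.
>
> When the rewards are revealed, put
> $$\rho_n(a)=r_n(a)+\Delta_n\mathbb I\{Z_n(a)<0\},\qquad\rho_v=\sum_{n\in v}\rho_n,\qquad\xi_n=\rho_{v(n)}+\phi_{n^+_{v(n)}}-\phi_n.$$
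> Multiply the weight of each age-$n$ expert by $1+\eta_n\langle\text{report},\xi_n\rangle$.

Step 2 is always possible. Prices that vanish at a fixed mode form a compact convex set. By Brouwer's theorem, the map $\phi\mapsto\operatorname{Proj}(\phi+Z_n(\phi)-Z_{n-1})$ has a fixed point in this set. The optimality condition for the Euclidean projection is exactly the required equality. We fix measurable selections throughout.

### C. Regret Bounds

**Theorem 1.** Under the Assumption, Price-Forecast satisfies

$$R(K)\le127\,H^{3/2}\sqrt{(1+B)DK}+5(1+B)H\epsilon K.$$

**Theorem 2.** There is a universal constant $c_0>0$ with the following property. For every $\mathcal A$, $c$, $N\ge2$, $D\ge1$ and $K\ge1$, there are weights $\Delta_n$ and classes $\mathcal F_n$ with $\ln|\mathcal F_n|\le D$ such that every learner has

$$R(K)\ge c_0\min\Big\{K,\ \sqrt{(1+B/H)\,DK}\Big\}$$

on some law with $Q_n\in\mathcal F_n$ for all $n$.

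The proofs are in the Appendix. A learner that never revises has regret at most $K$. Hence, for $\epsilon=0$, the two theorems determine the minimax regret of every revision cost up to a factor $O(\log^2N)$.

### D. Complexity of Price-Forecast

The algorithm stores at most $e^{(H+1)D}$ weights per age. It also sums over paths and computes a fixed point at each age. We make no claim of polynomial running time.

## VI. Applications

### A. Reversible Revisions

A flat fee for changing a forecast is symmetric. So is the cost of replacing items in a full cache when all items have the same fetch cost. For every symmetric cost, Theorem 1 with $\epsilon=0$ gives regret $O(\sqrt{DK}\log^{3/2}N)$. This holds however small the costs are and however often the optimal policy revises.

Symmetry is not necessary. Let the modes be finitely many capacity levels in $[0,1]$, and charge only for expansion: $c(a,b)=(b-a)_+$. Then $w(\pi)\le2c(\pi)+1$, so $B\le2$.

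### B. One-Way Revisions

Suppose a forecast can be raised freely through $m$ levels but never lowered, where $2\le m\le N$. After truncation, $w(a,b)=1$ for $a\ne b$, and $m-1\le B\le m$. The minimax regret is therefore $\min\{K,\sqrt{mDK}\}$, up to logarithmic factors in $N$.

Now allow downgrades at cost $1/m$ per level. Then $B\le2$, and the factor $\sqrt m$ disappears. The oracle has become stronger, yet it is easier to match.

### C. Lipschitz Contexts

The problem of [1] has reward $U(a,s)+\lambda(N-n)$ for forecasting $a$ at age $n$ when the final status is $s$, with $U\ge0$. To embed it, add a mode Wait that earns nothing. Leaving Wait is free, and all other changes are forbidden. A forecast $a$ earns $\lambda$ at each age $n<N$ at which it is held, and $U(a,s)$ at age $N$. Rescale so that the weights sum to one. Here $B\le2$.

The next statement covers this problem and its revisable versions.

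**Corollary.** Fix $\mathcal A$ and $c$, with $w(a,b)\ge w_0>0$ for $a\ne b$. Suppose each $Q_n(a)$ is an $\alpha$-Hölder function, with known constant and $0<\alpha\le1$, of a known summary of $x_n$ in $[0,1]^d$. Then the complete policy can be learned with regret

$$O\big(K^{\frac{d+\alpha}{d+2\alpha}}\log^{3/2}N\big),$$

where the implied constant is independent of $K$ and $N$.

*Proof.* The Hölder class has a uniform $\epsilon w_0/2$-cover of log-cardinality $O(\epsilon^{-d/\alpha})$ [17]. Using it for each mode gives (2). Apply Theorem 1 and Lemma 1 with $\epsilon=K^{-\alpha/(d+2\alpha)}$. ∎

This is the minimax exponent of one-shot classification [18]. The exponent in [1], proved for one age under their worst-case arrival process, is $1-\alpha/(d+p)$ with $p>3\alpha$.

## VII. Conclusions and Future Work

When the optimal value functions are realizable, the statistical price of revising a forecast is governed by the irreversibility of the revisions. Beyond this index, the number of ages contributes only logarithmic factors, and the number of modes matters only through the size of the value classes.

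We leave open the exact logarithmic factors, and the question of which classes admit the same rate in polynomial time. It would also be useful to treat decisions that alter the propagation itself.

## Appendix

### A. Proof of Theorem 1

If $\kappa>1$ or $\theta>1$, the claimed bound exceeds $K$ and there is nothing to prove. Assume $\kappa,\theta\le1$. The next three lemmas concern one video.

**Lemma 3.** Given all videos, the learner's expected reward on the current one is at least $\sum_n\langle\bar\mu_n,\xi_n\rangle$.

*Proof.* Expand each window into single ages, sum by parts, and use step 2:

$$\sum_n\langle\bar\mu_n,\xi_n\rangle=\sum_n\langle Z_n,\rho_n+\phi_{n+1}-\phi_n\rangle=\sum_n\langle Z_n,\rho_n\rangle-\sum_{n\ge2}\|Z_n-Z_{n-1}\|.$$

By step 3, $z_n$ is a probability vector with $z_n\le Z_n^+$. The measure $Z_n^+-z_n$ has the same mass as $Z_n^-$. Since $0\le r_n\le\Delta_n$,

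$$\langle Z_n,\rho_n\rangle\le\langle Z_n^+,r_n\rangle-\Delta_n\sum_aZ_n^-(a)\le\langle z_n,r_n\rangle.$$

The plan in step 3 splits into a plan from $z_{n-1}$ to $z_n$ and a plan from $Z_n^-$ to $Z_n^+-z_n$. Therefore

$$\|z_n-z_{n-1}\|+\|Z_n-z_n\|\le\|Z_n-z_{n-1}\|\le\|Z_n-Z_{n-1}\|+\|Z_{n-1}-z_{n-1}\|.$$

Summing and using $z_1=Z_1$ gives $\sum_n\|z_n-z_{n-1}\|\le\sum_n\|Z_n-Z_{n-1}\|$. The left side is the learner's expected revision cost. ∎

The next lemma shows that the mass left behind in (4) pays for the second moment of the bet.

**Lemma 4.** Let $n\ge2$, $v=v(n)$ and $\sigma=\sigma_v$. Let $\mu$ be the stake (4) for a path $\pi$ from $a$ to $a'$. Put $g'=g_q$ and $h=\langle\mu,\xi_n\rangle$. Then $\eta_n|h|\le1/2$, and

$$h-\eta_nh^2+g\rho_v(a)\ \ge\ C_n(\pi;g,\sigma)-C_{n_v^+}(\pi;g,\sigma/2)+g'\rho_v(a')-\frac{\kappa L_v}{2}.$$

*Proof.* Let $G_t$ and $G'_t$ be the slacks of edge $t$ at ages $n$ and $n_v^+$. Then $h=X-X'+Y$, where

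$$X=\sum_tg_tG_t,\qquad X'=\sum_tg_tG'_t,\qquad Y=\langle\mu,\rho_v\rangle.$$

With $g_0=g$, we have

$$g\mathbf 1_a+\mu=\sum_{t<q}(g_t-g_{t+1})\mathbf 1_{b_t}+g'\mathbf 1_{a'}.$$

This is a nonnegative measure of mass $g$. Since $0\le\rho_v\le2L_v$, it follows that

$$|Y|\le2L_v,\qquad g\rho_v(a)+Y\ge g'\rho_v(a').\tag{5}$$

If $g_t>0$, then $\sigma u_t<4/3$. Each slack is at most the round-trip cost of its edge, so $0\le X,X'\le4/(3\sigma)$. Hence $\eta_n|h|\le1/12+\kappa/8\le1/2$.

The same bound on slacks gives

$$X^2\le2\sum_tg_tG_t\sum_{i\le t}g_iG_i\le2\sum_tg_tu_tG_t,$$

and likewise for $X'$. Since $h^2\le2X^2+2X'^2+2Y^2$ and $\eta_n=\sigma/16$,

$$\eta_nh^2\le\sum_t\frac{\sigma u_tg_t}{4}(G_t+G'_t)+\frac{\kappa L_v}{2}.$$

Finally,

$$g_t\Big(1-\frac{\sigma u_t}4\Big)\ge(g-\sigma u_t)_+,\qquad g_t\Big(1+\frac{\sigma u_t}4\Big)\le\Big(g-\frac{\sigma u_t}2\Big)_+.$$

Both inequalities are immediate when $g_t=0$. Otherwise they follow from $g_t=g-\frac34\sigma u_t\le1$ and $\sigma u_t<4/3$. Combining the last two displays with (5) proves the lemma, because the terms $c(\pi)$ cancel. ∎

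Now fix functions $f_1,\dots,f_N$ satisfying (2). For the analysis only, run the expert procedure with these functions at every age, using fresh randomness. Each age starts from the state left at its predecessor in the chain. These draws do not affect the algorithm.

Let $h_n$ be the inner product of the resulting age-$n$ stake with $\xi_n$. Let $\mathcal H_n$ be generated by the earlier videos, $x_n$, and these draws up to age $n$. For a node $v$, define

$$\Gamma_v=\sum_{n\in v\setminus\{n_v\}}(h_n-\eta_nh_n^2),\qquad E_v=\sum_{n\in v\setminus\{n_v\}}\Big(2\epsilon\Delta_n+\tfrac32\kappa L_{v(n)}\Big),$$

$$\Psi_v(a,g)=\max_\pi\Big\{Q_{n_v^+}(b_q)+C_{n_v^+}(\pi;g,\sigma_v)+y_vw(\pi)\Big\}.$$

The maximum is over paths from $a$ with $q=|v|$ edges.

**Lemma 5.** If $(a,g)$ is the state left at age $n_v$, then

$$\mathbb E\big[\Gamma_v+g\rho_v(a)+\Psi_v(a,g)\,\big|\,\mathcal H_{n_v}\big]\ \ge\ Q_{n_v}(a)-(1-g)\Delta_v-E_v.$$

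*Proof.* We use induction on the tree.

Suppose $v$ is the leaf $n$. Slacks and $y_v$ are nonnegative, so $\Psi_v(a,g)\ge V_{n+1}(a)$. Also $g\rho_n(a)\ge r_n(a)-(1-g)\Delta_n$. The definition of $Q_n$ gives the claim.

Now suppose $v$ has children $v'$ and $v''$, and let $n=n_{v''}$. The children share the parameters $L,\sigma,y$, while $\sigma_v=\sigma/2$ and $y_v=y+\gamma$. At age $n$ the procedure starts from $(a,g)$, draws a path $\pi$, and leaves a state $(a',g')$, where $g'=(g-\frac34\sigma w(\pi))_+$.

*Concatenation.* Append to $\pi$ a maximizer of $\Psi_{v''}(a',g')$. For every $u\ge0$,

$$\big(g-\tfrac\sigma2(w(\pi)+u)\big)_+\ge(g'-\sigma u)_+.$$

Thus no appended edge has its coefficient decreased, and

$$\Psi_v(a,g)\ge\Psi_{v''}(a',g')+C_{n_v^+}(\pi;g,\sigma/2)+(y+\gamma)w(\pi).\tag{6}$$

*The right child.* Put

$$T=h_n-\eta_nh_n^2+\Gamma_{v''}+g\rho_{v''}(a)+\Psi_v(a,g).$$

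Add (6) to Lemma 4 and apply the induction hypothesis to $v''$. This gives

$$\mathbb E[T\mid\mathcal H_n]\ge Q_n(a')+C_n(\pi;g,\sigma)+(y+\gamma)w(\pi)-(1-g')\Delta_{v''}-E_{v''}-\frac{\kappa L}2.$$

We have $(g-g')\Delta_{v''}\le\sigma w(\pi)L=\kappa w(\pi)$ and $\gamma=\kappa+2\epsilon$. Hence

$$\mathbb E[T\mid\mathcal H_n]\ge Q_n(a')+C_n(\pi;g,\sigma)+(y+2\epsilon)w(\pi)-(1-g)\Delta_{v''}-E_{v''}-\frac{\kappa L}2.\tag{7}$$

*The choice of path.* Consider any path from $a$ with endpoint $b$. By (2) and the triangle inequality for $w$, the difference $f_n(x_n,b)-Q_n(b)$ lies within $\epsilon(w(\text{path})+\Delta_n)$ of its value at $b=a$. The drawn path has expected score within $\kappa L$ of the maximum. Comparing it with a maximizer of $\Psi_{v'}(a,g)$, and averaging only over this draw, gives

$$\mathbb E_\pi\big[Q_n(a')+C_n(\pi;g,\sigma)+(y+2\epsilon)w(\pi)\big]\ge\Psi_{v'}(a,g)-2\epsilon\Delta_n-\kappa L.$$

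Substitute this into (7), add $\Gamma_{v'}+g\rho_{v'}(a)$, and condition on $\mathcal H_{n_v}$. The induction hypothesis for $v'$ completes the proof. ∎

*Proof of Theorem 1.* At the root, $g=1-\theta$ and $y_v=H\gamma$. Also $Q_{N+1}=0$ and $G_{N+1}=c$. The definition of $B$ therefore gives

$$\Psi_{\rm root}(a,g)\le\max_\pi\{-\theta c(\pi)+H\gamma w(\pi)\}\le\theta.$$

By (2), the initial mode satisfies $Q_1(a)\ge\max_bQ_1(b)-3\epsilon$. Moreover $h_1=\rho_{\rm root}(a)\in[0,2]$ and $\eta_1=\kappa/128$. By (3), $E_{\rm root}\le2\epsilon+6\kappa H$. Lemma 5 now yields, for each video,

$$\mathbb E\sum_n(h_n-\eta_nh_n^2)\ge V^*-2\theta-5\epsilon-7\kappa H.\tag{8}$$

Fix an age $n$. Consider the expert built from the fixed functions $f_m$ on its chain. Its gain $\bar h_n$ is the average of $h_n$ over the auxiliary draws. By Jensen's inequality, (8) also holds with $\bar h_n$ in place of $h_n$.

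On each video, the total weight of the age-$n$ pool is multiplied by $1+\eta_n\langle\bar\mu_n,\xi_n\rangle$. Compare the total weight with the weight of this expert, using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. As in [10], we obtain

$$\sum_k\langle\bar\mu_n^k,\xi_n^k\rangle\ge\sum_k\big(\bar h_n^k-\eta_n(\bar h_n^k)^2\big)-\frac{(H+1)D}{\eta_n}.$$

By (3) and $H\ge4$,

$$\sum_n\frac{(H+1)D}{\eta_n}\le\frac{16(H+1)(8+4H)D}{\kappa}\le\frac{120H^2D}{\kappa}.$$

Sum over ages and apply Lemma 3 and (8):

$$R(K)\le(2B+7)H\kappa K+(4HB+5)\epsilon K+\frac{120H^2D}{\kappa}.$$

Substituting $\kappa$ proves the theorem. ∎

### B. Proof of Theorem 2

Let $d_0=\lfloor D\rfloor$. For $0<p\le1/2$, put

$$\delta(p)=\min\Big\{\tfrac12,\ \sqrt{d_0/(64pK)}\Big\}.$$

**Lemma 6.** Suppose a uniform unknown sign $\zeta$ affects each video only through one coin. The coin is tossed with probability at most $1/d_0$. It succeeds with probability $p(1+\delta(p)\chi\zeta)$, where $\chi$ is an observed sign. Let $X\in[-1,1]$ be chosen by the learner just before such a toss. Then, conditionally on the toss taking place, $\mathbb E[\chi\zeta X]\le1/2$.

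*Proof.* Write $\delta=\delta(p)$. Bounding relative entropy by $\chi^2$-divergence, the two coin laws have relative entropy at most $32p\delta^2$. The two laws of the earlier videos therefore have relative entropy at most $32p\delta^2K/d_0\le1/2$. The current video up to the toss has the same law under both signs. By Pinsker's inequality, the total variation distance is at most $1/2$, and this distance bounds $\mathbb E[\chi\zeta X]$. ∎

*Proof of Theorem 2.* We average the regret over independent uniform unknown signs. A lower bound on this average holds for some choice of signs.

**Case 1: $B<640H$.** Put all the weight on age $1$. The context is uniform on $\{1,\dots,d_0\}$. In context $j$, toss a coin with success probability $(1+\delta\zeta_j)/2$, where $\delta=\delta(1/2)$. One fixed mode earns $1$ on success, a second earns $1$ on failure, and all other rewards are zero.

There are at most $2^{d_0}$ possible functions $Q_1$, and $Q_n=0$ for $n\ge2$. Apply Lemma 6 with $X=1$ for the first mode, $X=-1$ for the second, and $X=0$ otherwise. The regret is at least $K\delta/4$, which suffices in this case.

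**Case 2: $B\ge640H$.** We construct many revisions, each of which carries a small risk of being expensive to undo.

*Step 1: A cheap path with large round-trip cost.* Take a path $\pi$ attaining $B$. Cut it greedily into maximal pieces of cost at most $1/16$, separated by single edges. There are at most $16c(\pi)$ separators, each with $w\le2$. Some piece therefore has round-trip cost at least

$$\frac{B(1+c(\pi))-32c(\pi)}{1+16c(\pi)}\ge\frac B{16}-2.$$

Split this piece into ten consecutive parts with at most $\lceil N/10\rceil$ edges each. Keep the part with the largest round-trip cost.

Edges with $w\le1/N$ contribute at most $1$ in total. The others fall into at most $H$ ranges $(\ell/2,\ell]$, where $\ell\in\{2,1,\frac12,\dots\}$. Hence some range contains $n_0$ edges with

$$n_0\ell\ge\frac{B}{320H}\ge2.$$

Call these edges *marked*. Put

$$M=\lfloor n_0\ell/2\rfloor\ge\frac B{1280H},\qquad m=\frac2\ell,\qquad p=\frac1{2M},\qquad\delta=\delta(p),\qquad\beta=\frac1{16}.$$

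Since $mM\le n_0$, an initial segment of the path splits into $m$ consecutive *blocks*, each containing exactly $M$ marked edges. Discard the rest.

*Step 2: A price process.* Define

$$\psi_{ab}(x)=\min\{c(a,x),c(a,b)\}.$$

This is a price with values in $[0,c(a,b)]$, and it gives the edge $(a,b)$ zero slack. Put $d_{ab}=\beta(\psi_{ba}-\psi_{ab})$. By convexity, $\psi_{ab}+d_{ab}$ is also a price. The function $d_{ab}$ is largest at $a$ and smallest at $b$, and its range has length $\beta w(a,b)$.

Set $\phi_1=0$. Then process the blocks in order, each in two passes.

- In the first pass, each edge $(a,b)$ receives two ages, both with nominal price $\psi_{ab}$.
- In the second pass, each edge receives one age, with price $\psi_{ab}$.

All remaining ages have price zero. The schedule fits because $N\ge B/2$ is large enough that $1+3\lceil N/10\rceil\le N$.

The price equals the nominal price except after a *shock*. Consider the first age of a marked edge $e=(a,b)$ in a first pass. If the block has had no shock, a *trial* takes place. The context reveals a fresh uniform pair

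$$(j,\chi)\in\{1,\dots,d_0\}\times\{\pm1\}.$$

Put $s=\chi\zeta_{e,j}$, where each marked position on the path has its own unknown signs. With probability $p(1+\delta s)$, a shock is revealed at the next age. The price then becomes $\psi_{ab}+d_{ab}$ and stays there for the rest of that first pass.

*Step 3: Rewards.* At a trial, set $\bar\phi_{n+1}=\phi_n+p\,d_{ab}$. At any other age, $\phi_{n+1}$ is determined by $x_n$, and we set $\bar\phi_{n+1}=\phi_{n+1}$. Let $\Delta_n/2$ be the maximum of $\|\phi_n-\bar\phi_{n+1}\|_\infty$ over all histories, and define

$$r_n=\Delta_n/2+\phi_n-\bar\phi_{n+1}\in[0,\Delta_n]^{\mathcal A}.$$

There are three contributions to $\sum_n\Delta_n/2$.

- Changes in nominal price contribute at most four times the cost of the path, hence at most $4/16$.
- Trials contribute at most $mMp\beta\ell=1/16$.
- Leaving a shock price contributes at most $\beta\ell$ plus the cost of the block, once per block. The total is at most $3/16$.

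Thus $\sum_n\Delta_n\le1$. The weights do not depend on the unknown signs.

*Step 4: The classes are small.* Because each $\chi$ is fresh and uniform, every future sign $s$ is uniform whatever the unknown signs are. By backward induction, $Q_n$ is a fixed function of the shock history and, at a trial, of the current $s$. At the trial age of edge $e$, it therefore depends on the unknown signs only through $\zeta_{e,1},\dots,\zeta_{e,d_0}$. At other ages it does not depend on them. Let $\mathcal F_n$ consist of the resulting functions. Then $|\mathcal F_n|\le2^{d_0}\le e^D$.

*Step 5: Regret.* By (1), every policy has

$$\mathbb EJ=\sum_n\frac{\Delta_n}2-\mathbb E\sum_{n\ge2}G_n(a_{n-1},a_n)+p\delta\,\mathbb E\sum_{\text{trials}}s\,d_{ab}(a_n).\tag{9}$$

An oracle can follow the path while paying no slack. At a trial it stays at $a$ if $s=1$ and moves to $b$ if $s=-1$. If no shock occurs, it completes the edge at the next age. After a shock it holds its mode, and it completes the block in the second pass. It thereby maximizes $s\,d_{ab}$ at every trial.

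The learner's slack is nonnegative. Center $d_{ab}$ at the midpoint of its range, divide by $\beta w(a,b)/2$, and apply Lemma 6 to its value at $a_n$. By (9), each trial contributes average regret at least

$$p\delta\,\frac{\beta w(a,b)}4\ge\frac{p\delta\beta\ell}8.$$

Each marked edge has a trial with probability at least $1-Mp=1/2$. The expected number of trials is thus at least $mM/2=M/\ell$. The average regret over $K$ videos is at least

$$\frac{K\delta\beta}{16}=\frac K{256}\min\Big\{\frac12,\ \sqrt{\frac{d_0M}{32K}}\Big\}.$$

Since $d_0\ge D/2$ and $M\ge B/(1280H)$, the theorem follows. ∎
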